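# Maximum Principle for Infinite-Horizon Optimal Control Problems without a Lipschitz Bound along the Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study infinite-horizon problems with unbounded controls and a possibly divergent utility functional. The normal form maximum principle of Aseev and Veliov gives the adjoint variable by a Cauchy type formula. It requires a locally integrable bound for the state derivatives of the data in a tube around the optimal trajectory, with the optimal control frozen. We replace this bound by a pointwise Lipschitz estimate for the Hamiltonian maximized over a suitable family of controls. The formula remains valid, provided that it is well defined and a one-sided growth condition holds at infinity. This strictly extends their theorem. If the fully maximized Hamiltonian is globally Lipschitz in the state and satisfies a local integrability condition and a dominating discount condition, then weakly overtaking optimal processes obey the normal maximum principle even when the state derivatives are not integrable along them. For coercive problems with smooth, locally bounded data that satisfy the Aseev–Veliov growth assumption at arbitrarily large initial times, the formula holds if and only if these derivatives are locally integrable along the process.

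**Keywords:** infinite horizon, Pontryagin maximum principle, unbounded controls, maximized Hamiltonian, weak regularity assumptions.

## 1. INTRODUCTION

In models of economic growth the planning horizon is infinite, the state at infinity is free, and the controls often have no natural bound. The maximum principle for such problems may be abnormal, and the usual transversality conditions may fail [17]. Aseev and Kryazhimskii [3] showed that under a dominating discount the principle is normal and the adjoint variable is given by a Cauchy type formula.

Aseev and Veliov [4, 5] obtained this formula by needle variations for locally weakly overtaking optimal processes; see also their survey [6]. Theorem 3.1 of [5] rests on two assumptions. The growth assumption (A2) controls the effect of a change in the initial state on distant utility. The regularity assumption (A1) bounds the state derivatives of the data in a tube around the optimal trajectory, with the optimal control frozen.

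Later work has concentrated on the behavior at infinity. Belyakov [8] uses a one-sided differentiability condition, for locally bounded data. Aseev [2] reduces the problem to finite intervals by means of a conditional cost function, and Cannarsa and Frankowska [10] use the value function. Khlopin [18] dispenses with asymptotic assumptions and obtains an inclusion in place of the formula, but his hypothesis (H4) is again a tube bound. Such a bound concerns a control that is not yet known. For unbounded controls it is usually secured by a growth restriction on the derivatives of the data.

The goal of this paper is to remove the tube bound. We impose a pointwise Lipschitz estimate on the Hamiltonian after maximization over a family of controls. If the family consists of the optimal control alone, the estimate follows from (A1). If it consists of all controls, the estimate does not involve the optimal control. We prove the following.

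- Under this estimate near the candidate adjoint variable, the Cauchy type formula is valid when it is well defined and a one-sided growth condition holds (Theorem 3.1). This contains [5, Theorem 3.1] and covers processes that violate both (A1) and (A2).
- Suppose that the estimate holds for the fully maximized Hamiltonian on all bounded sets of adjoint vectors, and that the future utility at time $T$ has a finite lower slope. Then an adjoint variable exists on $[0,T]$ or blows up backward in time (Theorem 3.2). No integrability of the linearized system is needed. Under global Lipschitz and dominating discount conditions on the Hamiltonian, this gives the normal maximum principle for weakly overtaking optimal processes (Corollary 3.1).
- For smooth coercive problems with locally bounded data and with (A2) at arbitrarily large initial times, integrability of the derivatives along the process alone implies (A1). An Osgood condition on the data also implies it (Corollary 3.2).

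Our growth condition is close to those of [2, 8], and we do not claim it as the main novelty. Our results do not contain the inclusion of [18].

Several finite-horizon results are related. Sussmann [20], developing an idea of Łojasiewicz, allows nonreference vector fields that are merely continuous, while keeping a weak differentiability hypothesis on the reference field. Clarke derives Hamiltonian inclusions from Lipschitz conditions on the Hamiltonian [12, Ch. 4] and Euler inclusions from pseudo-Lipschitz conditions near the optimal velocity [13]. Here the conclusion is the classical adjoint equation of the given control. Corollary 3.2 is a control counterpart of the integrability criterion of Ball and Mizel [7] in the calculus of variations. Other boundedness results, under structural conditions, are in [9, 14, 21].

In the proof, the optimal control is replaced by a feedback at those times at which it is too irregular. The feedback is chosen by extremal aiming in the manner of Krasovskii and Subbotin [19]. It is realized by the continuous selection method of Antosiewicz and Cellina [1] and Fryszkowski [16].

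Section 2 states the problem and the regularity assumptions. Section 3 contains the main results and their proofs. Section 4 gives examples.

## 2. STATEMENT OF THE PROBLEM AND PRELIMINARY DISCUSSIONS

Let $G\subset\mathbb R^n$ be open and $x_0\in G$. Consider the problem $(P)$:

$$\int_0^\infty f^0(t,x(t),u(t))\,dt\to\max,\qquad \dot x(t)=f(t,x(t),u(t)),\quad x(0)=x_0,\quad u(t)\in U(t). \tag{2.1}$$

The functions $f$ and $f^0$ on $[0,\infty)\times G\times\mathbb R^m$ are Lebesgue–Borel (LB) measurable in $(t,u)$ for each $x$, and continuous in $x$ for almost every $t$ and all $u$. The mapping $U$ has nonempty values and an LB measurable graph.

A pair $(x(\cdot),u(\cdot))$ is *admissible* if $u$ is measurable, $x$ is locally absolutely continuous with values in $G$, the constraints in (2.1) hold, and $f^0(t,x(t),u(t))$ is locally integrable. Admissibility on a subinterval is defined in the same way. We do not assume that a control determines its trajectory uniquely, and we do not distinguish controls that agree almost everywhere.

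**Definition 2.1.** An admissible pair $(x_*,u_*)$ is *locally weakly overtaking optimal* (LWOO) if there is a $\delta_0\in(0,\infty]$ such that

$$\liminf_{S\to\infty}\int_0^S\big[f^0(t,x(t),u(t))-f^0(t,x_*(t),u_*(t))\big]dt\le0$$

for all admissible pairs with $\operatorname{meas}\{u\ne u_*\}\le\delta_0$. If $\delta_0=\infty$, the pair is *weakly overtaking optimal*.

Throughout, $(x_*,u_*)$ is an LWOO pair and $\delta=\delta_0/2$. We always suppose that, for almost every $t$, the functions $f(t,\cdot,u_*(t))$ and $f^0(t,\cdot,u_*(t))$ are differentiable at the single point $x_*(t)$. Write

$$A(t)=f_x(t,x_*(t),u_*(t)),\qquad c(t)=f^0_x(t,x_*(t),u_*(t)). \tag{2.2}$$

Put $\mathcal H(t,x,u,p)=f^0(t,x,u)+\langle p,f(t,x,u)\rangle$. An *adjoint variable* on an interval is a locally absolutely continuous function $\psi$ that satisfies, almost everywhere on it, the core conditions of the normal form maximum principle:

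$$\dot\psi(t)=-A^*(t)\psi(t)-c(t), \tag{2.3}$$

$$\mathcal H(t,x_*(t),u_*(t),\psi(t))=\sup_{u\in U(t)}\mathcal H(t,x_*(t),u,\psi(t)). \tag{2.4}$$

If $A$ is locally integrable, let $Y$ be the fundamental matrix of $\dot y=Ay$ with $Y(0)$ the identity. The Cauchy type formula is

$$\psi(t)=[Y^*(t)]^{-1}\int_t^\infty Y^*(s)c(s)\,ds. \tag{2.5}$$

The next assumption says only that this formula makes sense.

**Assumption (B0).** *The functions $A$ and $c$ are locally integrable, and the improper integral in (2.5) converges.*

Under (B0), the solutions of (2.3) are the functions $\psi_q(t)=\psi(t)+[Y^*(t)]^{-1}q$, $q\in\mathbb R^n$.

We call the problem *smooth* if $G$ is convex and $f,f^0$ are continuously differentiable in $x$ for almost every $t$ and all $u$. This is the setting of [5]. We recall the two assumptions used there, stating the second for an arbitrary initial time $\tau$.

**Assumption (A1).** *The quantity $\|f_x(t,x,u_*(t))\|+\|f_x^0(t,x,u_*(t))\|$ has a locally integrable majorant on a tube $\|x-x_*(t)\|\le\gamma(t)$ contained in $G$, where $\gamma$ is positive and continuous.*

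**Assumption (A2)$_\tau$.** *There is a $\lambda\in L^1(\tau,\infty)$ with the following property. For each $\zeta$ near $x_*(\tau)$, the control $u_*$ has a trajectory $x(\zeta;\cdot)$ on $[\tau,\infty)$ starting at $\zeta$, and*

$$\max_{x\in[x(\zeta;t),x_*(t)]}\big|\langle f^0_x(t,x,u_*(t)),x(\zeta;t)-x_*(t)\rangle\big|\le\|\zeta-x_*(\tau)\|\lambda(t)\quad\text{a.e.}$$

Theorem 3.1 of [5] asserts that, in a smooth problem, (A1) and (A2)$_0$ make (2.5) an adjoint variable.

For a mapping $V$ with LB measurable graph and nonempty values $V(t)\subset U(t)$, set

$$H_V(t,x,p)=\sup_{u\in V(t)}\mathcal H(t,x,u,p),\qquad H=H_U.$$

**Definition 2.2.** The pair $(x_*,u_*)$ is *$V$-regular on $[0,T]$ for the sets $\mathcal P(t)\subset\mathbb R^n$* if there are $\gamma>0$ and $\varphi\in L^1(0,T)$ such that, for almost every $t\in[0,T]$, all $p\in\mathcal P(t)$ and all $x$ with $\|x-x_*(t)\|\le\gamma$, we have $x\in G$ and

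$$\begin{gathered}\mathcal H(t,x_*(t),u_*(t),p)\le H_V(t,x_*(t),p)\le\varphi(t),\\ |H_V(t,x,p)-H_V(t,x_*(t),p)|\le\varphi(t)\|x-x_*(t)\|.\end{gathered} \tag{2.6}$$

Under (B0), let $r(T)$ be the supremum of those $R>0$ for which the pair is $V$-regular on $[0,T]$, with some $V$, for the sets $\{\psi_q(t):\|q\|\le R\}$. Put $r(T)=0$ if there is no such $R$. We use two versions of the regularity assumption.

**Assumption (B1).** *$r(T)>0$ for all $T>0$.*

**Assumption (H).** *For all $T,R>0$ the pair is $U$-regular on $[0,T]$ for the ball $\|p\|\le R$.*

For $V=U$ the first inequality in (2.6) is automatic, so (H) does not involve $u_*$. Together with (B0), it gives $r(T)=\infty$.

We shall use two standard facts. First, the projection of an LB measurable set on the time axis is measurable, and the set has a measurable selection over this projection [11, Ch. III].

The second is Fryszkowski's theorem [16]. Let $I$ be a compact interval and $E$ a separable Banach space. A lower semicontinuous mapping from a compact metric space to the nonempty closed decomposable subsets of $L^1(I;E)$ has a continuous selection. Here a set is *decomposable* if it is stable under patching two of its elements on complementary measurable sets.

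**Lemma 2.1.** *Let $I=[t_0,t_1]$, and let $W(t)\subset\mathbb R^m$ have an LB measurable graph. Let $F(t,\xi,u)\in\mathbb R^k$ and $\Theta(t,\xi,u)\in\mathbb R$ be LB measurable in $(t,u)$ and continuous in $\xi\in\mathbb R^k$. Suppose that, for some $\chi\in L^1(I)$, almost every $t$ and every $\xi$, the set*

$$\{u\in W(t):\Theta(t,\xi,u)>0\}$$

*is nonempty and $\|F(t,\xi,u)\|\le\chi(t)(1+\|\xi\|)$ on it. Then for each $\xi_0$ there are a measurable $u(t)\in W(t)$ and an absolutely continuous $\xi(\cdot)$ with $\xi(t_0)=\xi_0$ such that, almost everywhere,*

$$\dot\xi=F(t,\xi,u),\qquad\Theta(t,\xi,u)>0.$$

**Proof.** Enumerate the open balls $O_i$ with rational centers and radii. The set of $(t,u)$ with $u\in W(t)$ and $\min_{\overline O_i}\Theta(t,\cdot,u)>0$ is LB measurable. Let $I_i$ be its projection and $u_i$ a measurable selection on $I_i$. For almost every $t$, the balls $O_i$ with $t\in I_i$ cover $\mathbb R^k$.

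Let $\beta$ solve $\dot\beta=\chi(1+\beta)$, $\beta(t_0)=\|\xi_0\|$. Let $X$ be the set of absolutely continuous arcs with $\xi(t_0)=\xi_0$ and $\|\dot\xi\|\le\dot\beta$. It is convex and compact in the uniform norm.

For $\xi\in X$, let $\Phi(\xi)$ consist of all measurable index functions $i(\cdot)$ such that $t\in I_{i(t)}$ and $\xi(t)\in O_{i(t)}$ almost everywhere. Identify an index with the corresponding unit vector of $\ell^1$. Then $\Phi(\xi)$ is a nonempty closed decomposable subset of $L^1(I;\ell^1)$. If $\xi_j\to\xi$ and $i\in\Phi(\xi)$, then $\xi_j(t)\in O_{i(t)}$ outside a set whose measure tends to zero. Changing $i$ on that set shows that $\Phi$ is lower semicontinuous.

Let $\xi\mapsto i_\xi$ be a continuous selection. The map

$$\xi\mapsto\xi_0+\int_{t_0}^{\,\cdot}F\big(s,\xi(s),u_{i_\xi(s)}(s)\big)\,ds$$

takes $X$ into itself. It is continuous by dominated convergence, since $\xi_j\to\xi$ implies $\operatorname{meas}\{i_{\xi_j}\ne i_\xi\}\to0$. Schauder's theorem gives a fixed point, which is the required arc. □

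Several strict inequalities can be imposed at once by taking their minimum for $\Theta$.

## 3. MAXIMUM PRINCIPLE

We measure the future effect of a displacement $y$ at time $T$ by

$$\Pi(T,y)=\sup\ \liminf_{S\to\infty}\int_T^S\big[f^0(t,x(t),u(t))-f^0(t,x_*(t),u_*(t))\big]dt.$$

The supremum is over pairs admissible on $[T,\infty)$ with $x(T)=x_*(T)+y$ and $\operatorname{meas}\{u\ne u_*\}\le\delta$. It equals $-\infty$ if there are none. Clearly $\Pi(T,0)\ge0$.

By concatenation, every pair admissible on $[0,T]$ with $x(0)=x_0$ and $\operatorname{meas}\{u\neq u_*\}\le\delta$ satisfies

$$\int_0^T\big[f^0(t,x,u)-f^0(t,x_*,u_*)\big]dt+\Pi(T,x(T)-x_*(T))\le0. \tag{3.1}$$

Define two lower slopes, the second under (B0):

$$L(T)=\limsup_{y\to0}\frac{[-\Pi(T,y)]^+}{\|y\|},\qquad \varepsilon(T)=\limsup_{z\to0}\frac{[\langle\psi(T),Y(T)z\rangle-\Pi(T,Y(T)z)]^+}{\|z\|}.$$

**Assumption (B2).** *There are $T_j\to\infty$ such that $\varepsilon(T_j)\to0$ and $\varepsilon(T_j)<r(T_j)$.*

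The last inequality is automatic if $r(T_j)=\infty$ and $\varepsilon(T_j)$ is finite, or if (B1) holds and $\varepsilon(T_j)=0$.

**Lemma 3.1.** *In a smooth problem, (A1) and (A2)$_\tau$ for some $\tau\ge0$ imply (B0), (B1) and (B2).*

**Proof.** By (A1), $A$ and $c$ are locally integrable, and (2.6) holds with $V(t)=\{u_*(t)\}$ for any bounded set of vectors $p$. Also by (A1), for $T\ge\tau$ the map $\zeta\mapsto x(\zeta;T)$ is a homeomorphism between neighborhoods of $x_*(\tau)$ and $x_*(T)$. Its derivative at $x_*(\tau)$ is $Y(T)Y^{-1}(\tau)$.

In (A2)$_\tau$ take $\zeta=x_*(\tau)+Y(\tau)e/j$, with $e$ in a countable dense set of unit vectors, and let $j\to\infty$. This gives $\|Y^*(t)c(t)\|\le\|Y(\tau)\|\lambda(t)$ for almost every $t\ge\tau$. Hence (B0) holds, $r(T)=\infty$, and

$$\|Y^*(T)\psi(T)\|\le\|Y(\tau)\|\int_T^\infty\lambda\,dt.$$

For small $z$ there is a $\zeta=x_*(\tau)+Y(\tau)z+o(\|z\|)$ with $x(\zeta;T)=x_*(T)+Y(T)z$. By the mean value theorem,

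$$\Pi(T,Y(T)z)\ge-\|\zeta-x_*(\tau)\|\int_T^\infty\lambda\,dt.$$

Thus $\varepsilon(T)\le2\|Y(\tau)\|\int_T^\infty\lambda\,dt\to0$. □

In view of this lemma, the following result contains [5, Theorem 3.1].

**Theorem 3.1.** *Let $(x_*,u_*)$ be an LWOO pair satisfying (B0), (B1) and (B2). Then the function $\psi$ defined by (2.5) is locally absolutely continuous, and on $[0,\infty)$*

(i) *it solves the adjoint system (2.3);*

(ii) *it satisfies the maximum condition (2.4).*

The second theorem does not require $A$ or $c$ to be integrable.

**Theorem 3.2.** *Let $(x_*,u_*)$ be an LWOO pair satisfying (H), and let $L(T)<\infty$ for some $T>0$. Then there is an adjoint variable $\psi$ with $\|\psi(T)\|\le L(T)$ for which one of the following holds:*

(i) *$\psi$ is defined on $[0,T]$;*

(ii) *$\psi$ is defined on $(\tau,T]$ for some $\tau\in[0,T)$, and $\|\psi(t)\|\to\infty$ as $t\downarrow\tau$.*

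Both theorems follow from one lemma on a finite interval, for which we need some terminology.

Let $g=(a,b)\in\mathbb R^n\times\mathbb R$ be a function of $t\in[0,T]$, $\|z\|\le\gamma$ and $u\in\mathbb R^m$, LB measurable in $(t,u)$ and continuous in $z$. Suppose that, for almost every $t$, $g(t,0,u_*(t))=0$ and $g(t,\cdot,u_*(t))$ has a derivative $D(t)$ at $z=0$. For $q\in\mathbb R^n$ write $\hat q=(q,1)$, and put

$$h(t,z,q)=\sup_{u\in V(t)}\langle\hat q,g(t,z,u)\rangle.$$

- A *variation* is a control $u(t)\in U(t)$ together with an absolutely continuous solution of $\dot z=a(t,z,u)$, $\|z\|\le\gamma$, along which $b$ is integrable. The *zero variation* is $z=0$, $u=u_*$.
- A vector $q$ is *supporting at $t$* if $\langle\hat q,g(t,0,u)\rangle\le0$ for all $u\in U(t)$.
- A *multiplier* is an absolutely continuous $q(\cdot)$ such that, almost everywhere, $\dot q=-D^*\hat q$ and $q(t)$ is supporting at $t$.

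**Lemma 3.2.** *Let $0\le\varepsilon\le R_0<R$ and $\varphi\in L^1(0,T)$. Assume the following.*

(a) *For almost every $t$ and all $\|z\|\le\gamma$, $\|q\|\le R$,*
$$0\le h(t,0,q)\le\varphi(t),\qquad|h(t,z,q)-h(t,0,q)|\le\varphi(t)\|z\|.$$

(b) *For almost every $t$, $\|D^*(t)\hat q\|\le\varphi(t)$ whenever $\|q\|\le R$ and $q$ is supporting at $t$.*

(c) *For each $\theta>0$ there is a $\rho>0$ such that every variation on $[0,T]$ with $z(0)=0$, $\operatorname{meas}\{u\ne u_*\}\le\delta$ and $\|z(T)\|\le\rho$ satisfies $\int_0^Tb\,dt\le(\varepsilon+\theta)\|z(T)\|$.*

(d) *Every multiplier on an interval $[\tau,T]$ with $\|q(T)\|\le\varepsilon$ is bounded in norm by $R_0$.*

*Then there is a multiplier on $[0,T]$ with $\|q(T)\|\le\varepsilon$.*

**Proof.** Put

$$\kappa=\frac{R-R_0}4,\qquad R_i=R_0+i\kappa,\qquad C_0=3\Big(1+\frac{1+R}\kappa\Big),\qquad C_1=(1+R)C_0.$$

*Step 1. Choice of controls.* Let $\|z\|\le\gamma$ and $\|q\|\le R_3$, and let $u\in V(t)$ satisfy $\langle\hat q,g\rangle>h(t,z,q)-1$. By (a),

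$$\langle\hat q,g\rangle>-\gamma\varphi-1,\qquad\langle\hat q,g\rangle+\kappa\|a\|\le(1+\gamma)\varphi.$$

These inequalities bound first $a$ and then $b$. Hence $\|g(t,z,u)\|<\chi(t)$ for all such near-maximizers, with a single integrable function $\chi$.

Define

$$d(t)=\min_{\|q\|\le R_2}h(t,0,q).$$

The function $h(t,0,\cdot)$ is convex and finite on a larger ball, so the minimum is attained. The function $d$ is measurable by the projection theorem, and $0\le d\le\varphi$.

We claim that if $d(t)=0$, then for all $\|z\|\le\gamma$, $w\in\mathbb R^{n+1}$ and $\eta>0$ there is a $u\in V(t)$ with

$$\|g(t,z,u)\|<\chi(t),\qquad\langle w,g(t,z,u)\rangle<C_0\varphi(t)\|z\|\,\|w\|+\eta. \tag{3.2}$$

For $w=0$ any near-maximizer will do. Otherwise write $w=(w',w^0)$, choose $\|q_0\|\le R_2$ with $h(t,0,q_0)=0$, and set

$$\beta=C_0\|w\|/3,\qquad q=q_0-(w'-w^0q_0)/\beta.$$

Then $\|q\|\le R_3$ and $0\le\beta+w^0\le2\beta$, and

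$$\langle w,g\rangle=(\beta+w^0)\langle\hat q_0,g\rangle-\beta\langle\hat q,g\rangle.$$

For every $u\in V(t)$ we have $\langle\hat q_0,g\rangle\le\varphi\|z\|$. Also $h(t,z,q)\ge-\varphi\|z\|$. So a sufficiently accurate near-maximizer of $\langle\hat q,g\rangle$ satisfies (3.2).

*Step 2. Approximate multipliers.* Let $B_M=\{t:\|D(t)\|>M\}$. Let $D_M$ equal $D$ outside $B_M$ and zero on $B_M$. Denote by $Q_M(\tau)$ the set of absolutely continuous $q$ on $[\tau,T]$ such that $\|q(T)\|\le\varepsilon$, $\|q(t)\|\le R_2$, and, almost everywhere,

$$q(t)\text{ is supporting},\qquad\|\dot q\|\le C_1\varphi,\qquad\dot q=-D^*\hat q\ \text{ outside }B_M.$$

These sets are convex and decrease as $M$ grows. They are compact in the uniform norm, because the derivatives are weakly compact in $L^1$. Any element of $\bigcap_MQ_M(\tau)$ is a multiplier.

For large $M$, all elements of all the sets $Q_M(\tau)$ are bounded by $R_1$. Otherwise there are $M_j\to\infty$, $\tau_j\to\tau$ and $q_j\in Q_{M_j}(\tau_j)$ with $\|q_j(\tau_j)\|>R_1$. Extend $q_j$ by a constant to the left of $\tau_j$. A subsequence converges uniformly to a function that is a multiplier on $[\tau,T]$ with $\|q(T)\|\le\varepsilon$ and $\|q(\tau)\|\ge R_1$. This contradicts (d).

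It therefore suffices to prove $Q_M(0)\ne\varnothing$ for all large $M$. Fix $M$ so large that the bound $R_1$ holds and $\operatorname{meas}B_M\le\delta/2$. Put

$$\mu_\tau(z)=\min_{q\in Q_M(\tau)}\langle q(\tau),z\rangle,$$

with the value $+\infty$ if the set is empty. Consider the following statement.

$(*_\tau)$ The set $Q_M(\tau)$ is nonempty, and for each $\theta>0$ there are $\delta',\rho>0$ such that

$$\int_0^\tau b\,dt+\mu_\tau(z(\tau))\le\theta\|z(\tau)\|$$

for every variation on $[0,\tau]$ with $z(0)=0$, $\operatorname{meas}(\{u\ne u_*\}\setminus B_M)\le\delta'$ and $\|z(\tau)\|\le\rho$.

Since $\mu_T(z)=-\varepsilon\|z\|$, assumption (c) gives $(*_T)$. In Steps 3 and 4 we show that $(*_\tau)$ implies $(*_{\tau'})$ whenever $d=0$ almost everywhere on $I=[\tau',\tau]$ and

$$\int_I\big(M(1+R)+C_1\varphi\big)dt\le\min\{\kappa,1/2\}. \tag{3.3}$$

*Step 3. Needle variations.* Let $\mathcal S$ be the set of absolutely continuous $q$ on $I$ whose value at $\tau$ is that of some element of $Q_M(\tau)$, and which satisfy

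$$\dot q=-D_M^*\hat q+v,\qquad\|v\|\le C_1\varphi\,1_{B_M}.$$

This set is nonempty, convex and compact. By (3.3), its elements have total variation at most $\kappa$ and are bounded by $R_2$. By (b), every element of $\mathcal S$ that is supporting almost everywhere extends to an element of $Q_M(\tau')$.

Let $K$ consist of the points of $I\times\mathbb R^{n+1}$ each of whose neighborhoods $O$ satisfies

$$\operatorname{meas}\{t\in I:(t,g(t,0,u))\in O\text{ for some }u\in U(t)\}>0.$$

The complement of $K$ is covered by countably many open sets for which this measure is zero. Hence, for almost every $t\in I$, we have $(t,g(t,0,u))\in K$ for all $u\in U(t)$.

A *packet* is a finite sum

$$P(q)=\sum_l\lambda_l\langle\hat q(t_l),\xi_l\rangle,\qquad\lambda_l\ge0,\quad(t_l,\xi_l)\in K.$$

For a packet $P$ put

$$\Gamma_P(z_0)=\min_{q\in\mathcal S}\big[\langle q(\tau'),z_0\rangle+P(q)\big],\qquad L_P=4\Big(1+\sum_l\lambda_l\|\xi_l\|\Big).$$

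We prove the following. Given $P$ and $\theta,\delta'>0$, for all sufficiently small $\alpha>0$ and all $\|z_0\|\le1$ there is a variation on $I$ such that

$$\begin{gathered}z(\tau')=\alpha z_0,\qquad\|z\|\le L_P\alpha,\qquad\operatorname{meas}(\{u\ne u_*\}\setminus B_M)\le\delta',\\ \int_Ib\,dt+\mu_\tau(z(\tau))\ge\alpha(\Gamma_P(z_0)-\theta).\end{gathered} \tag{3.4}$$

The threshold for $\alpha$ does not depend on $z_0$.

Fix a small $\sigma>0$ and put $s=L_P\alpha$. By measurable selection and continuity in $z$, there are sets $F_l\subset I\cap(t_l-\sigma,t_l+\sigma)$ of positive measure, controls $u_l$, and an $s_0\in(0,\gamma)$ such that

$$\|g(t,z,u_l(t))-\xi_l\|\le\sigma\qquad(t\in F_l,\ \|z\|\le s_0).$$

For small $\alpha$ we have $s\le s_0$, and we can choose disjoint sets $E_l\subset F_l$ of measure $\alpha\lambda_l$. Let $E$ be their union, and put

$$N_s=\Big\{t\in I:\max_{\|z\|\le s}\|g(t,z,u_*(t))-D(t)z\|>\sigma s\Big\},\qquad N=\big((B_M\cap I)\cup N_s\big)\setminus E.$$

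Differentiability at $z=0$ gives $\operatorname{meas}N_s\to0$ as $s\to0$.

Let $\bar z$ denote the projection of $z$ on the ball of radius $s$. For $\eta>0$ consider the system

$$\dot z=a(t,\bar z,u),\qquad\dot w=1_N\big(g(t,\bar z,u)-e\big),\qquad e=C_0\varphi\|\bar z\|\frac{w}{\max\{\|w\|,\eta\}},$$

with $z(\tau')=\alpha z_0$ and $w(\tau')=0$. Use $u_l$ on $E_l$ and $u_*$ outside $E\cup N$. On $N$ require $u\in V(t)$ and (3.2) with $\bar z$ in place of $z$. Lemma 2.1 provides a solution.

Along this solution $\langle w,\dot w\rangle\le\eta(1+C_0\varphi s)$. We can therefore choose $\eta$ so that $\|w\|\le\sigma\alpha$ on $I$.

Put $\xi(t)=\big(z(t),\int_{\tau'}^tb\,dt\big)$, with $b$ evaluated at $\bar z$. Then

$$\frac d{dt}(\xi-w)=D_M\bar z+1_{B_M\setminus E}\,e+\sum_l1_{E_l}\xi_l+\nu. \tag{3.5}$$

The remainder $\nu$ vanishes on $N\cap B_M$. Its norm is at most $\sigma s$ outside $E\cup N$, at most $(C_0\varphi+M)s$ on $N\setminus B_M\subset N_s$, and at most $\sigma+Ms$ on $E$. Thus, for small $\alpha$,

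$$\int_I\|\nu\|\,dt\le C_2\sigma\alpha,$$

where $C_2$ is independent of $\sigma$, $\alpha$ and $z_0$. By (3.3) and (3.5),

$$\|z(t)\|\le s/4+s/2+(C_2+1)\sigma\alpha<s$$

if $\sigma$ is small. Hence $\bar z=z$, and we have constructed a variation. Outside $B_M$ its control differs from $u_*$ only on $E\cup N_s$, whose measure tends to zero with $\alpha$.

Choose $q\in\mathcal S$ with $\langle q(\tau),z(\tau)\rangle=\mu_\tau(z(\tau))$ and with $v=C_1\varphi1_{B_M}z/\|z\|$, taking $v=0$ where $z=0$. By the choice of $C_1$,

$$\langle v,z\rangle+1_{B_M\setminus E}\langle\hat q,e\rangle\ge0.$$

Consequently (3.5) yields

$$\frac d{dt}\langle\hat q,\xi-w\rangle\ge\sum_l1_{E_l}\langle\hat q,\xi_l\rangle-\|\dot q\|\,\|w\|-(1+R)\|\nu\|.$$

Let $\varpi$ be a common modulus of continuity of the elements of $\mathcal S$. Integrating over $I$, we obtain

$$\int_Ib\,dt+\mu_\tau(z(\tau))\ge\alpha\big[\langle q(\tau'),z_0\rangle+P(q)\big]-C_3\big(\sigma+\varpi(\sigma)\big)\alpha,$$

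with $C_3$ independent of $\sigma$, $\alpha$ and $z_0$. A small choice of $\sigma$ proves (3.4).

*Step 4. Passage from $\tau$ to $\tau'$.* The packets form a convex cone of continuous affine functions on the compact convex set $\mathcal S$. For an affine function of two variables on a product of convex sets, one of which is compact and carries the continuity, the supremum and the minimum can be interchanged [15].

For each $q$, the quantity $\sup_PP(q)$ is $0$ or $+\infty$. If it is $0$, then $q$ is supporting almost everywhere. Hence

$$\sup_P\Gamma_P(z_0)\ge\mu_{\tau'}(z_0). \tag{3.6}$$

Suppose that $Q_M(\tau')$ is empty. Then $\Gamma_P(0)\ge1$ for some $P$. Take the variation (3.4) with $z_0=0$ and $\theta=1/4$, preceded by the zero variation. Apply $(*_\tau)$ with $\theta=1/(4L_P)$. For small $\alpha$ this gives $3\alpha/4\le\alpha/4$, a contradiction. So $Q_M(\tau')\ne\varnothing$.

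Now fix $\theta>0$. The functions $\Gamma_P$ and $\mu_{\tau'}$ are continuous. By (3.6) and compactness, there are finitely many packets such that each unit vector $z_0$ satisfies $\Gamma_P(z_0)\ge\mu_{\tau'}(z_0)-\theta$ for one of them. Let $L'$ be the largest of their constants $L_P$. Take $\delta'$ and $\rho$ from $(*_\tau)$ for the number $\theta/L'$.

Consider a variation on $[0,\tau']$ with $z(0)=0$, $\operatorname{meas}(\{u\ne u_*\}\setminus B_M)\le\delta'/2$ and $\alpha=\|z(\tau')\|$ small. Continue it by (3.4) with $\delta'/2$, or by the zero variation if $\alpha=0$. Then $(*_\tau)$ gives

$$\int_0^{\tau'}b\,dt+\mu_{\tau'}(z(\tau'))\le3\theta\alpha.$$

This proves $(*_{\tau'})$.

*Step 5. The function $d$ vanishes.* Let $\tau$ be the least number in $[0,T]$ such that $d=0$ almost everywhere on $[\tau,T]$. Divide this interval into finitely many pieces satisfying (3.3). Steps 3 and 4 give $(*_\tau)$. It remains to show that $\tau=0$.

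Suppose that $\tau>0$, and put $\varepsilon'=R_1+\kappa/2$. By $(*_\tau)$ there are $\delta',\rho>0$ such that

$$\int_0^\tau b\,dt\le\varepsilon'\|z(\tau)\| \tag{3.7}$$

for the variations specified there. Choose an interval $J=[\tau'',\tau]\subset[0,\tau]$ of positive length at most $\delta'$ such that

$$\int_J\chi\,dt<\min\{\gamma,\rho\},\qquad\int_J\varphi\,dt\le\kappa/2.$$

For $\eta\in(0,1)$ define

$$\beta(t)=\varepsilon'+\int_t^\tau\varphi\,ds,\qquad|z|_\eta=(\|z\|^2+\eta^2)^{1/2},\qquad q(t,z)=-\beta(t)\frac z{|z|_\eta}.$$

Then $\|q(t,z)\|\le R_2$ on $J$. By (a) and Step 1, for almost every $t\in J$ and each $\|z\|\le\gamma$ there is a $u\in V(t)$ with

$$\|g\|<\chi(t),\qquad b+\langle q(t,z),a\rangle>d(t)-\varphi(t)\|z\|-\eta.$$

Apply Lemma 2.1 with $z(\tau'')=0$, projecting the argument $z$ on the ball of radius $\gamma$. The solution satisfies $\|z\|<\min\{\gamma,\rho\}$, so it is a variation. Along it,

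$$b-\frac d{dt}\big(\beta|z|_\eta\big)=b+\langle q,a\rangle+\varphi|z|_\eta\ge d-\eta.$$

Precede it by the zero variation, integrate, and use (3.7). We obtain $\int_Jd\,dt\le\eta(T+R_2)$. Since $\eta$ is arbitrary, $d=0$ almost everywhere on $J$. This contradicts the choice of $\tau$. Thus $\tau=0$ and $Q_M(0)\ne\varnothing$. □

**Proof of Theorem 3.1.** Assertion (i) follows by differentiating (2.5). To prove (ii), fix $T=T_j$. Choose $R>\varepsilon(T)$ and $V$ such that (2.6) holds for $p=\psi_q(t)$, $\|q\|\le R$. With $x=x_*(t)+Y(t)z$, define

$$\begin{aligned}a(t,z,u)&=Y^{-1}(t)\big[f(t,x,u)-f(t,x_*,u_*)-A(t)Y(t)z\big],\\ b(t,z,u)&=\mathcal H(t,x,u,\psi)-\mathcal H(t,x_*,u_*,\psi)+\langle\dot\psi,Y(t)z\rangle.\end{aligned}$$

A direct computation gives

$$\langle\hat q,g\rangle=\mathcal H(t,x,u,\psi_q)-\mathcal H(t,x_*,u_*,\psi_q)+\langle\dot\psi_q,Yz\rangle. \tag{3.8}$$

Thus (a) follows from (2.6), after decreasing $\gamma$ and increasing $\varphi$.

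By (2.3) we have $D=0$. Hence (b) holds, the multipliers are constant, and (d) holds with $R_0=\varepsilon=\varepsilon(T)$.

A variation with $z(0)=0$ defines a pair admissible on $[0,T]$, for which

$$\int_0^Tb\,dt=\int_0^T\big[f^0(t,x,u)-f^0(t,x_*,u_*)\big]dt+\langle\psi(T),Y(T)z(T)\rangle.$$

Therefore (3.1) and the definition of $\varepsilon(T)$ give (c).

Lemma 3.2 provides a vector $q_j$, with $\|q_j\|\le\varepsilon(T_j)$, that is supporting almost everywhere on $[0,T_j]$. By (3.8), $\psi_{q_j}$ satisfies (2.4) there. Letting $j\to\infty$ proves (ii). □

**Proof of Theorem 3.2.** Take $V=U$, $\varepsilon=L(T)$ and

$$g(t,z,u)=(f,f^0)(t,x_*(t)+z,u)-(f,f^0)(t,x_*(t),u_*(t)).$$

The multipliers are now exactly the adjoint variables. By (H), condition (a) holds for every $R$, with some function $\varphi_R$ and some $\gamma$ depending on $R$. If $\|q\|\le R$ and $q$ is supporting at $t$, then $h(t,0,q)=0$, and so

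$$\langle\hat q,g(t,z,u_*(t))\rangle\le h(t,z,q)\le\varphi_R(t)\|z\|. \tag{3.9}$$

Differentiation at $z=0$ gives (b). Condition (c) follows from (3.1). If (d) holds for some $R_0$, Lemma 3.2 gives alternative (i).

Otherwise there are multipliers $q_j$, on intervals ending at $T$, with $\|q_j(T)\|\le\varepsilon$ and $\max\|q_j\|>j$. For integers $R$ with $\varepsilon<R\le j$, let $t_j^R$ be the last time at which $\|q_j\|=R$. By (b), $\|\dot q_j\|\le\varphi_R$ on $[t_j^R,T]$.

Pass to a diagonal subsequence along which, for every $R$, $t_j^R\to t^R$ and $q_j(\max\{\cdot,t_j^R\})$ converges uniformly. By dominated convergence, the limits are multipliers on $[t^R,T]$. They extend one another and have norm $R$ at $t^R$.

Together they define an unbounded multiplier on $(\tau,T]$, where $\tau=\lim t^R$. Its norm can pass between the levels $R$ and $R+1$ only finitely often, since each passage uses an interval on which $\int\varphi_{R+1}\,dt\ge1$. Hence the norm tends to infinity as $t\downarrow\tau$. □

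Apart from the existence of the derivatives (2.2), the next result makes assumptions on the data only.

**Corollary 3.1.** *Let $G=\mathbb R^n$. Suppose that for each $R$ the function $H(t,0,p)$ has a locally integrable majorant independent of $p$, $\|p\|\le R$. Suppose also that there are locally integrable $k,l\ge0$ such that, for almost every $t$ and all $x,x',p$,*

$$|H(t,x,p)-H(t,x',p)|\le\big(k(t)\|p\|+l(t)\big)\|x-x'\|,$$

*and that*

$$\Lambda(t):=\int_t^\infty l(s)\exp\Big(\int_t^sk\Big)ds<\infty.$$

*Then every weakly overtaking optimal pair for which the derivatives (2.2) exist has an adjoint variable on $[0,\infty)$ with $\|\psi(t)\|\le\Lambda(t)$. In particular, $\psi(t)\exp\big(\int_0^tk\big)\to0$.*

**Proof.** Assumption (H) holds, and $\delta=\infty$. We first show that $L(T)\le\Lambda(T)$.

Use the function $g=(a,b)$ from the preceding proof, now defined for all $z$. Put $p=-\Lambda(t)z/|z|_\eta$, where $0<\eta<1$. Since $\|p\|\le\Lambda(t)\le\Lambda(0)$, sufficiently accurate near-maximizers of $\mathcal H(t,x_*+z,\cdot,p)$ satisfy

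$$b+\langle p,a\rangle>-(k\Lambda+l)\|z\|-\eta e^{-t},\qquad\|g\|<\chi(t)(1+\|z\|).$$

Here $\chi$ is locally integrable, and the second estimate is obtained as in Step 1.

Apply Lemma 2.1 on successive unit intervals, starting from $z(T)=y$. This gives a pair admissible on $[T,\infty)$. Since $-\dot\Lambda=k\Lambda+l$, along this pair

$$b-\frac d{dt}\big(\Lambda|z|_\eta\big)\ge-\eta e^{-t}.$$

Hence $\Pi(T,y)\ge-\Lambda(T)|y|_\eta-\eta$. Letting $\eta\to0$ gives $L(T)\le\Lambda(T)$.

As in (3.9), every adjoint variable satisfies $\|\dot\psi\|\le k\|\psi\|+l$. By Gronwall's inequality, the one supplied by Theorem 3.2 obeys $\|\psi\|\le\Lambda$, so it is defined on $[0,T]$. A locally uniformly convergent subsequence as $T\to\infty$ gives the result, by dominated convergence in (2.3). □

We finish with coercive problems. Local boundedness below means boundedness when $(t,x,u)$ ranges over compact subsets of $[0,\infty)\times G\times\mathbb R^m$.

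**Assumption (C).** *The problem is smooth, the functions $f,f^0,f_x,f^0_x$ are locally bounded, and $U$ has a locally bounded measurable selection. For each $R>0$,*

$$f^0(t,x,u)+R\|f(t,x,u)\|\to-\infty\qquad\text{as }\|u\|\to\infty,\ u\in U(t),$$

*uniformly for $(t,x)$ in compact sets.*

No restriction is placed on the growth of $f_x$ or $f^0_x$ in $u$.

**Corollary 3.2.** *Let (C) hold, and let an LWOO pair satisfy (A2)$_T$ for arbitrarily large $T$. Then the following are equivalent:*

(i) *$A$ and $c$ are locally integrable;*

(ii) *$u_*$ is locally essentially bounded;*

(iii) *(B0) holds and (2.5) is an adjoint variable on $[0,\infty)$.*

*All three hold if the data satisfy the following Osgood condition. For each compact set of points $(t,x)$ there are an integrable $\varphi$ and a positive continuous $\omega$, with $\int_1^\infty ds/\omega(s)=\infty$, such that on this set*

$$\|\mathcal H_x(t,x,u,p)\|\le\varphi(t)\omega(\|p\|)\quad\text{whenever }u\text{ maximizes }\mathcal H(t,x,\cdot,p)\text{ on }U(t). \tag{3.10}$$

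**Proof.** Condition (ii) implies (A1), and hence (iii) by Lemma 3.1 and Theorem 3.1. Clearly (iii) implies (i).

Let $(t,x,p)$ range over a compact set. Comparison with a locally bounded selection of $U$ shows that the supremum defining $H$, and all its maximizers, can be confined to one bounded set of controls. Thus (H) holds.

By the mean value theorem, (A2)$_T$ gives $L(T)<\infty$. Either (i) or (3.10) excludes blow-up in Theorem 3.2. There is therefore a bounded adjoint variable on $[0,T]$, and (2.4) makes $u_*$ essentially bounded on $[0,T]$. Since $T$ is arbitrarily large, (ii) follows. □

## 4. EXAMPLES

**Example 4.1.** This example shows that (B1) cannot be omitted, and that the estimate (2.6) at the single vector $p=\psi(t)$ is not enough. Let $G=\mathbb R$, $U(t)=[0,1]$, $x_0=0$ and $k(t)=1/(2-t)$. Define

$$(f,f^0)=\begin{cases}(u,\,-u/2),&0\le t<1,\\ (-k(t)x^3,\,0),&1\le t<2,\\ (0,\,e^{2-t}x),&t\ge2.\end{cases}$$

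A trajectory with $x(1)>0$ satisfies

$$x(t)^{-2}=x(1)^{-2}+2\int_1^tk\,ds\qquad(1\le t<2).$$

So every admissible trajectory vanishes for $t\ge2$, and the pair $x_*=0$, $u_*=0$ is optimal.

Here (B0) holds, (A2)$_\tau$ holds for every $\tau$, and $\varepsilon(T)=0$ for $T\ge2$. Formula (2.5) gives $\psi=1$ on $[0,2]$. Hence $\mathcal H=u/2$ on $[0,1)$, and the maximum condition fails. The estimates (2.6) hold here with a function $\varphi$ of order $1/(2-t)$ to the left of $t=2$, so the integrability of $\varphi$ is essential.

Now replace the data on $[1,2)$ by $(k(t)x^3,\,-k(t)x^3)$. Every trajectory with $x(1)>0$ blows up before $t=2$, so the zero pair is again optimal. The function $\psi$ and the values $\varepsilon(T)$, $T\ge2$, are unchanged, and the maximum condition still fails. This time $\mathcal H(t,x,u,\psi(t))=0$ on $[1,2)$, so (2.6) holds for $p=\psi(t)$ with an integrable $\varphi$.

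**Example 4.2.** We add a choice of technology to an investment model of the kind considered in [5]:

$$\int_0^\infty e^{-\rho t}\Big[x^\sigma-\frac{I^2}2-k(t)(x-w)^2\Big]dt\to\max,\qquad\dot x=-\nu x+I,\quad x(0)=x_0>0.$$

The state $x\in G=(0,\infty)$ is capital. The controls are the investment $I\ge0$ and the capital level $w\in\mathbb R$ for which the technology is designed. Assume that $\nu>0$, $0<\sigma\le1$ and $\rho+\sigma\nu>0$.

The mismatch coefficient $k>0$ is measurable, and $\operatorname{meas}\{k>M\}\to0$ as $M\to\infty$. We take it to be nonintegrable on every interval. One such function is

$$1+\sum_j(t-r_j)^{-1}1_{(r_j,\,r_j+2^{-j})}(t),$$

where $r_j$ enumerates the nonnegative rationals; the sum is finite almost everywhere.

For an LWOO pair, $w_*=x_*$ almost everywhere, since otherwise a change of $w$ on a small set gives a permanent gain. With this control frozen, any displacement of the state makes the mismatch cost nonintegrable. Thus (A1) fails on every interval, and (A2)$_\tau$ fails for every $\tau$.

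We check the assumptions of Theorem 3.1. Here $A=-\nu$ and $c=\sigma e^{-\rho t}x_*^{\sigma-1}$. Since $x_*(t)\ge x_0e^{-\nu t}$, we have $Y(t)c(t)=O(e^{-(\rho+\sigma\nu)t})$, and (B0) holds. The maximized Hamiltonian is

$$H(t,x,p)=e^{-\rho t}x^\sigma-\nu px+\tfrac12e^{\rho t}(p^+)^2,$$

so (H) holds and $r(T)=\infty$.

Choose $M$ with $\operatorname{meas}\{k>M\}\le\delta$. Starting from $x_*(T)+y$, where $|y|\le x_*(T)/2$, keep the investment $I_*$. Use $w=x$ on $\{k>M\}$ and $w=w_*$ elsewhere. The displacement at time $t$ is $ye^{-\nu(t-T)}$, which is at most $x_*(t)/2$ in absolute value. The total mismatch cost is $O(y^2)$, because $\rho+2\nu>0$. Dominated convergence gives

$$\Pi(T,y)\ge\psi(T)y-o(|y|).$$

Hence $\varepsilon(T)=0$, and Theorem 3.1 yields

$$I_*(t)=e^{\rho t}\psi(t)=\sigma e^{(\rho+\nu)t}\int_t^\infty e^{-(\rho+\nu)s}x_*(s)^{\sigma-1}ds\quad\text{a.e.}$$

For $\sigma=1$ and $\rho>0$ this gives $I_*=1/(\rho+\nu)$. This control, with $w_*=x_*$, is indeed optimal, as one sees by adding $\frac d{dt}\big(e^{-\rho t}x/(\rho+\nu)\big)$ to the integrand and maximizing pointwise. So Theorem 3.1 applies to optimal pairs that lie outside the scope of [5, Theorem 3.1].

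**Example 4.3.** Keep the dynamics and the parameters of Example 4.2, omit $w$, and take

$$f^0=e^{-\rho t}\big[x^\sigma-\exp(\beta(t,x)I)\big].$$

Here $\beta$ is smooth and positive, and it is independent of $x$ for $t\ge T_0$. The derivative $f_x^0$ contains the term $\beta_xIe^{\beta I}$. Where $\beta_x\ne0$, this is not bounded by a multiple of $1+|f|+|f^0|$, so the growth condition offered in [5] for verifying (A1) does not apply.

Assumption (C) holds. The estimates of Example 4.2 give (A2)$_T$ for $T\ge T_0$. A maximizer of $\mathcal H$ satisfies $I=0$ or $\beta e^{\beta I}=pe^{\rho t}$. Hence (3.10) holds with $\omega(s)=(1+s)\ln(2+s)$. By Corollary 3.2, every LWOO control is locally essentially bounded and satisfies the maximum principle with the adjoint variable (2.5).

## REFERENCES

1. H. A. Antosiewicz and A. Cellina, "Continuous selections and differential relations," J. Differ. Equations **19**, 386–398 (1975).
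2. S. M. Aseev, "Conditional cost function and necessary optimality conditions for infinite horizon optimal control problems," Dokl. Ross. Akad. Nauk. Mat. Inform. Protsessy Upr. **514**, 5–11 (2023).
3. S. M. Aseev and A. V. Kryazhimskii, "The Pontryagin maximum principle and optimal economic growth problems," Proc. Steklov Inst. Math. **257**, 1–255 (2007).
4. S. M. Aseev and V. M. Veliov, "Needle variations in infinite-horizon optimal control," Contemp. Math. **619**, 1–17 (2014).
5. S. M. Aseev and V. M. Veliov, "Maximum principle for infinite-horizon optimal control problems under weak regularity assumptions," Proc. Steklov Inst. Math. **291** (Suppl. 1), S22–S39 (2015).
6. S. M. Aseev and V. M. Veliov, "Another view of the maximum principle for infinite-horizon optimal control problems in economics," Russ. Math. Surv. **74** (6), 963–1011 (2019).
7. J. M. Ball and V. J. Mizel, "One-dimensional variational problems whose minimizers do not satisfy the Euler–Lagrange equation," Arch. Ration. Mech. Anal. **90**, 325–388 (1985).
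8. A. O. Belyakov, "Necessary conditions for infinite horizon optimal control problems revisited," arXiv:1512.01206.
9. P. Bettiol and C. Mariconda, "Uniform boundedness for the optimal controls of a discontinuous, non-convex Bolza problem," arXiv:2201.06158.
10. P. Cannarsa and H. Frankowska, "Value function, relaxation, and transversality conditions in infinite horizon optimal control," J. Math. Anal. Appl. **457**, 1188–1217 (2018).
11. C. Castaing and M. Valadier, *Convex Analysis and Measurable Multifunctions* (Springer, Berlin, 1977).
12. F. H. Clarke, *Optimization and Nonsmooth Analysis* (Wiley, New York, 1983).
13. F. H. Clarke, *Necessary Conditions in Dynamic Optimization*, Mem. Amer. Math. Soc. **173** (816) (2005).
14. F. H. Clarke and R. B. Vinter, "Regularity properties of solutions to the basic problem in the calculus of variations," Trans. Amer. Math. Soc. **289**, 73–98 (1985).
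15. K. Fan, "Minimax theorems," Proc. Natl. Acad. Sci. USA **39**, 42–47 (1953).
16. A. Fryszkowski, "Continuous selections for a class of non-convex multivalued maps," Studia Math. **76**, 163–174 (1983).
17. H. Halkin, "Necessary conditions for optimal control problems with infinite horizons," Econometrica **42**, 267–272 (1974).
18. D. V. Khlopin, "Necessary conditions in infinite-horizon control problem that need no asymptotic assumptions," arXiv:1910.12092.
19. N. N. Krasovskii and A. I. Subbotin, *Game-Theoretical Control Problems* (Springer, New York, 1988).
20. H. J. Sussmann, "A very non-smooth maximum principle with state constraints," in *Proc. 44th IEEE Conference on Decision and Control* (Seville, 2005).
21. D. F. M. Torres, "Lipschitzian regularity of the minimizing trajectories for nonlinear optimal control problems," arXiv:math/0212103.
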